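\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ninf}{\mathbb{N}_\infty}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Params}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\IH}{\mathsf{IH}}
\newcommand{\en}{\mathsf{en}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\pre}[1]{{}^{\bullet}#1}
\newcommand{\post}[1]{#1^{\bullet}}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\Passed}{\textsc{Passed}}
\newcommand{\Waiting}{\textsc{Waiting}}

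\title{The Number of State Classes in Integer Parameter Synthesis\\ for Cost Time Petri Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lime, Roux and Seidner gave symbolic algorithms that synthesise the integer timing parameters for which a time Petri net reaches a goal at bounded or minimal cost. These algorithms terminate when the net and the parameters are bounded and costs are bounded from below. The proof uses a well-quasi-order and gives no estimate. Under the same assumptions, we determine how many state classes they store in the worst case.

For safe nets with closed intervals and affine cost rates, this number is at most triply exponential in the size of the input for every exploration order, and at most doubly exponential for breadth-first orders. Both bounds are attained, up to a polynomial in the top exponent, by nets with a growing number of parameters in $\{0,1\}$. The first is attained by a suitably chosen depth-first order, and the second by every order. By comparison, explicit enumeration takes only exponential time. The triply exponential upper bound comes from a doubly exponential bound on the length of bad sequences generated by non-negative min-plus matrices.

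We finally show that a breadth-first exploration stores only exponentially many classes if several stored classes may jointly cover a new one.
\end{abstract}

\section{Introduction}

Parametric cost time Petri nets model real-time systems that consume a resource and whose delays are not all known in advance. A designer wants the values of these delays for which a goal can be reached cheaply. The problem is undecidable for rational values. For bounded integer values, Lime, Roux and Seidner~\cite{LRS21} solve it by exploring \emph{state classes}, which are convex polyhedra over firing times, cost and parameters. A class is discarded when its integer hull is subsumed by that of a class already stored. The appeal of the method is that it handles all valuations together instead of enumerating them.

Termination follows from the fact that reverse subsumption is a well-quasi-order. The proof takes a product of well-quasi-orders, one for each valuation, and so leaves open what it costs to handle the valuations together. We therefore ask how many classes the exploration can store, and whether the answer depends on the order in which it picks them.

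\medskip
\noindent\textbf{Related work}\quad
State classes go back to Berthomieu and his coauthors (see~\cite{BD91}). They were equipped with costs in~\cite{BLPRS17}, following the priced zones of timed automata~\cite{LBB01}, and integer hulls were brought to parameter synthesis in~\cite{JLR15}. The explorations of~\cite{BCM16,BLPRS17,LRS21} are all shown to terminate by well-quasi-orders. We know of no earlier elementary upper bound on the number of symbolic states they store, and of no lower bound like those proved here. For zones without costs, the influence of the search order is studied in~\cite{HT15}.

The general tool for such questions is a bound on the length of controlled bad sequences of vectors, and that bound is Ackermannian in the dimension~\cite{FFSS11}. The closest result to ours is due to Czerwi\'nski, Gogacz and Kopczy\'nski~\cite{CGK15}. They consider sequences in which every coordinate is incremented or reset at each step, and give a doubly exponential lower bound matching a known upper bound. Our Lemma~\ref{lem:counters} is an easy variant of their lower bound. Upper bounds for that model do not apply to state classes, because a firing copies costs from some coordinates to others. To handle copying we use an induction in the style of Rackoff~\cite{Rackoff78}. As with the thin vectors of~\cite{KMSSW23,SS24}, each level of the induction supplies the bound for one quantity.

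\paragraph{Our contribution}
Section~\ref{sec:model} recalls the exploration of~\cite{LRS21} and its assumptions: closed intervals, a bounded net, bounded integer parameters, and costs bounded from below. In Section~\ref{sec:lower} we build a safe net with $k$ parameters in $\{0,1\}$ and $O(k^2)$ arcs whose state classes hold $\Omega(2^k/\sqrt k)$ counters that can be updated independently. Some depth-first order stores
\[2^{2^{\Omega(2^k/\sqrt k)}}\]
classes of this net. A second net forces every order to store $2^{\Omega(2^k/\sqrt k)}$ classes. In Section~\ref{sec:upper} we bound the length of bad min-plus sequences and deduce upper bounds of the same exponential heights, for arbitrary and for breadth-first orders respectively. These upper bounds also hold without parameters, which is the setting of~\cite{BLPRS17}. In Section~\ref{sec:pointwise} we change the subsumption test so that a breadth-first exploration stores exponentially many classes. Section~\ref{sec:case} evaluates the lower bounds on small instances.

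Our lower bounds concern the algorithms, not the synthesis problems. They use a growing number of parameters, and the triply exponential one requires an adversarial choice among successors.

\section{Parametric cost time Petri nets}\label{sec:model}

\subsection{Preliminaries}

We write $\Ninf=\N\cup\{\infty\}$ and compare vectors componentwise. A sequence of vectors $x_0,x_1,\dots$ is \emph{bad} if there are no $i<j$ with $x_i\le x_j$. The \emph{integer hull} $\IH(D)$ of a polyhedron $D$ is the convex hull of its integer points.

We use the following consequence of total unimodularity~\cite{Schrijver86}. A polyhedron defined by integer bounds on variables and on differences of two variables equals its integer hull. In particular, an affine function that is bounded from below on it attains its minimum at an integer point.

\subsection{Nets and state classes}

\begin{definition}[\cite{LRS21}]
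A \emph{parametric cost time Petri net} $\Net$ is a Petri net with places $P$, transitions $T$ and initial marking $m_0$, together with:
\begin{itemize}
\item a finite set $\Params$ of parameters;
\item for each $t\in T$, an interval $I_s(t)$ of the form $[\ell,u]$ or $[\ell,\infty)$, with $\ell,u\in\N\cup\Params$;
\item discrete costs $\cost_t:T\to\Z$ and cost rates $\cost_m:\N^P\to\Z$.
\end{itemize}
\end{definition}

Let $v$ be a valuation of the parameters that makes every interval non-empty. A \emph{state} of $v(\Net)$ is a pair $(m,e)$, where $m$ is a marking and $e$ gives the \emph{age} of each transition in the set $\en(m)$ of enabled transitions. All ages are initially $0$.

A \emph{step} waits for a delay $\delta\ge0$ and then fires some $t\in\en(m)$. It requires that $e(t)+\delta\in v(I_s(t))$ and that no age exceeds the right end-point of its interval. It costs $\cost_m(m)\delta+\cost_t(t)$ and leads to the marking $m-\pre t+\post t$. The transitions other than $t$ that are enabled by $m-\pre t$ are \emph{persistent}, and their ages grow by $\delta$. All other transitions enabled afterwards are \emph{newly enabled} and have age $0$. A \emph{run} is a finite sequence of steps from the initial state.

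Throughout the paper we make the assumptions of~\cite[Section~6]{LRS21}:
\begin{enumerate}
\item[(A1)] Parameters are bounded by some $M\in\N$. We denote by $V$ the set, assumed non-empty, of integer valuations in $[0,M]^\Params$ that make every interval non-empty.
\item[(A2)] The net $v(\Net)$ is bounded for every $v\in V$.
\item[(A3)] For $v\in V$, the costs of the runs of $v(\Net)$, possibly followed by a last delay, are bounded from below.
\end{enumerate}

For $\sigma\in T^*$, let $\cost_v(\sigma)$ be the least cost of a run of $v(\Net)$ that fires $\sigma$, or $\infty$ if there is none. We call $\sigma$ \emph{feasible} if $\cost_v(\sigma)<\infty$ for some $v\in V$.

A state $(m,e)$ \emph{allows} a vector $\theta\in\R_{\ge0}^{\en(m)}$ if $e(t)+\theta_t\in v(I_s(t))$ for all $t\in\en(m)$. The \emph{state class} of $\sigma$ is $(m_\sigma,D_\sigma)$, where $m_\sigma$ is the marking reached by $\sigma$. The convex polyhedron $D_\sigma$ consists of the points $(\theta,c,v)$, with $v\in[0,M]^\Params$, such that some run of $v(\Net)$ fires $\sigma$ at cost $c$ and ends in a state that allows $\theta$.

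We will use the \emph{successor rule} of~\cite[Section~4.1]{LRS21}. For $t\in\en(m_\sigma)$, the points of $D_{\sigma t}$ are exactly the points
\[
\big(\theta',\ c+\cost_m(m_\sigma)\,\theta_t+\cost_t(t),\ v\big)
\]
where $(\theta,c,v)\in D_\sigma$, the coordinate $\theta_t$ is the least coordinate of $\theta$, $\theta'_{t'}=\theta_{t'}-\theta_t$ for persistent $t'$, and $\theta'_{t'}\in v(I_s(t'))$ for newly enabled $t'$.

\subsection{The exploration}

\begin{definition}
Let $\sigma,\sigma'$ be feasible. We say that $\sigma'$ \emph{covers} $\sigma$ if $m_\sigma=m_{\sigma'}$ and, for every $(\theta,c,v)\in\IH(D_\sigma)$, there is $c'\le c$ with $(\theta,c',v)\in\IH(D_{\sigma'})$.
\end{definition}

This is the subsumption between integer hulls used in~\cite{LRS21}. Algorithms~4 and~5 of that paper solve bounded-cost and optimal-cost synthesis. Both consist of the loop shown in Algorithm~\ref{alg:loop}, in which we name classes by their sequences. They differ only in line~\ref{line:result}, which has no influence on the exploration. (They may also queue classes with an empty integer hull. Such a class has no successor and covers no feasible sequence, so we leave it out.)

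\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE $\Passed\leftarrow\emptyset$; $\Waiting\leftarrow\{\varepsilon\}$
\WHILE{$\Waiting\neq\emptyset$}
\STATE pick a sequence $\sigma$ and remove it from $\Waiting$
\STATE if $m_\sigma$ is a goal marking, update the result using $\IH(D_\sigma)$\label{line:result}
\IF{no sequence of $\Passed$ covers $\sigma$}\label{line:test}
\STATE add $\sigma$ to $\Passed$
\STATE add every feasible $\sigma t$, $t\in T$, to $\Waiting$
\ENDIF
\ENDWHILE
\end{algorithmic}
\caption{The exploration underlying the integer synthesis algorithms of~\cite{LRS21}.}
\label{alg:loop}
\end{algorithm}

A sequence, or its class, is \emph{stored} if it enters $\Passed$. The way sequences are picked is left free in~\cite{LRS21}, and we call it the \emph{order}. An order is \emph{breadth-first} if it always picks a shortest waiting sequence, and \emph{depth-first} if it always picks a longest one.

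\subsection{Discrete states}

Let $K\ge1$ be an integer that bounds $M$ and all integer end-points. An age above $K$ can only belong to a transition with an unbounded interval, and replacing it by $K$ changes nothing. A \emph{discrete state} is a triple $q=(m,e,v)$ such that $v\in V$ and $(m,e)$ is reached in $v(\Net)$ with integer delays, ages being capped at $K$.

Let $G$ be the graph on discrete states that has one edge for each step with a delay in $\{0,\dots,K\}$. The edge is labelled by the transition and weighted by the cost. Longer delays are not needed. They are possible only when all enabled intervals are unbounded, in which case the rate is non-negative by (A3), and the delay $K$ leads to the same discrete state at no greater cost.

Our upper bounds use the following quantities:
\begin{itemize}
\item $\mu$ is the number of markings that occur in $G$;
\item $d\le(K+1)^{|T|+|\Params|}$ is the largest number of discrete states with the same marking;
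\item $S\le\mu d$ is the number of discrete states;
\item $W\ge1$ is an integer bounding the absolute values of the weights.
\end{itemize}
Let $\|\Net\|$ be the size of the description of $\Net$ and $M$, with integers in binary. If the net is safe and $\cost_m$ is affine, all four quantities can be bounded by $2^{\mathrm{poly}(\|\Net\|)}$. Computing shortest paths in $G$, one valuation after another, then solves both synthesis problems in exponential time.

Let $f_\sigma(q)$ be the least weight of a path of $G$ labelled $\sigma$ from an initial state to $q$, or $\infty$ if there is none. The next two lemmas relate classes to these vectors. Lemma~\ref{lem:int}(1) and the last part of Lemma~\ref{lem:cover} are essentially in~\cite[Section~5]{LRS21}. We include proofs for convenience.

\begin{lemma}\label{lem:int}
Let $v\in V$.
\begin{enumerate}
\item Every point $(\theta,c,v)$ of $D_\sigma$ lies in $\IH(D_\sigma)$.
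\item If $\theta$ is an integer vector, the least $c$ with $(\theta,c,v)\in D_\sigma$ is the least value of $f_\sigma(q)$ over the discrete states $q$ with valuation $v$ that allow $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take as variables the firing dates $0=\tau_0\le\tau_1\le\dots\le\tau_n$ of $\sigma$ and the dates $\tau_n+\theta_t$. The firing at which a transition was last newly enabled depends only on $\sigma$. Hence, with $v$ fixed, all constraints are integer bounds on variables and differences, and this remains so if we fix an integer $\theta$. The pair $(\theta,c)$ is an affine function of the variables with integer coefficients, which gives the first item. By (A3) the cost is bounded from below, so for a fixed integer $\theta$ it is minimised by integer dates. This gives the second item.
\end{proof}

We say that $\sigma'$ \emph{matches} a point $(\theta,c,v)$ of $D_\sigma$ if $m_{\sigma'}=m_\sigma$ and $(\theta,c',v)\in D_{\sigma'}$ for some $c'\le c$.

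\begin{lemma}\label{lem:cover}
Let $\sigma,\sigma'$ be feasible.
\begin{enumerate}
\item If $f_{\sigma'}\le f_\sigma$, then $\sigma'$ covers $\sigma$.
\item If $\sigma'$ covers $\sigma$, then $\cost_v(\sigma'\gamma)\le\cost_v(\sigma\gamma)$ for all $\gamma\in T^*$ and $v\in V$. Moreover, $\sigma'\gamma$ covers $\sigma\gamma$ whenever $\sigma\gamma$ is feasible.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that the following are equivalent: (a) $\sigma'$ covers $\sigma$; (b) $\sigma'$ matches every point of $D_\sigma$ with $v\in V$; (c) $\sigma'$ matches every integer point of $D_\sigma$.

By Lemma~\ref{lem:int}(1), (a) implies (b), and (b) clearly implies (c). If (c) holds, the matching points lie in $\IH(D_{\sigma'})$ by Lemma~\ref{lem:int}(1), and taking convex combinations gives (a).

Now $f_{\sigma'}\le f_\sigma$ implies (c) by Lemma~\ref{lem:int}(2), which proves the first item. The successor rule leaves $v$ unchanged and adds to $c$ an amount that does not depend on $c$. It therefore preserves (b), which proves the second item.
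\end{proof}

\begin{lemma}\label{lem:inv}
When Algorithm~\ref{alg:loop} stops, every feasible sequence is covered by a stored one. In a breadth-first order, when a sequence of length $n$ is picked, every feasible sequence of length less than $n$ is covered by a stored sequence that is no longer than itself.
\end{lemma}

\begin{proof}
We prove the second statement by induction on the length of the sequence to be covered. The empty sequence is stored. Let $\sigma t$ be feasible and of length less than $n$, and let $\sigma'$ be a stored sequence that covers $\sigma$, with $|\sigma'|\le|\sigma|$. By Lemma~\ref{lem:cover}, $\sigma't$ is feasible and covers $\sigma t$. It has been queued, and since $|\sigma't|<n$ it has been picked. It was then either stored or covered by a sequence stored earlier, which is no longer than $\sigma't$. We conclude by transitivity of covering. The first statement is proved in the same way, ignoring lengths.
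\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Long bad sequences of counters}

A \emph{counter sequence} is a sequence of vectors over $\Ninf$ in which, at every step, each coordinate is kept, incremented, set to $0$, or set to $\infty$. The next lemma is a simple form of the phenomenon found in~\cite{CGK15}.

\begin{lemma}\label{lem:counters}
For $n\ge1$ and $h\ge2n+1$, there is a bad counter sequence $y^0,\dots,y^\ell$ in $\Ninf^h$ with $\ell=2^{2^n}$ and $y^0=(\infty,\dots,\infty)$.
\end{lemma}

\begin{proof}
We build bad counter sequences $Y_n$ of $2^{2^n}$ vectors in dimension $2n+1$, whose first vector has entries in $\{0,\infty\}$. Such a sequence can be restarted from any vector in one step. Let $Y_0$ be $(\infty),(0)$.

Suppose that $Y_n$ has $\ell$ vectors, and add two coordinates. The sequence $Y_{n+1}$ has $\ell$ phases $j=0,\dots,\ell-1$, each of which runs through $Y_n$ on the old coordinates. In phase $j$, one new coordinate has the constant value $H_j$, where $H_0=\infty$ and $H_j=\ell-j$ for $j\ge1$. The other has the value $\min(i,\ell-j-1)$ at position $i=0,\dots,\ell-1$, so it starts at $0$ and ends at $H_{j+1}$. The two coordinates exchange roles in the next phase. This is a counter sequence of $\ell^2$ vectors.

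It is bad within a phase because $Y_n$ is. It is bad across phases because the larger of the two new coordinates is $H_j$, which decreases strictly with $j$.

For $n\ge1$, every vector of $Y_n$ has a finite entry. We can thus pad with coordinates equal to $\infty$ and put $(\infty,\dots,\infty)$ in front.
\end{proof}

\begin{example}
The sequence $Y_1$ is $(\infty,\infty,0),\ (0,\infty,1),\ (\infty,0,1),\ (0,0,1)$.
\end{example}

\subsection{One counter for each valuation}

The net $\Net_k$ has parameters $a_1,\dots,a_k$, with $M=1$. We identify $v\in V$ with the set $\{j\mid v(a_j)=1\}$. Table~\ref{tab:net} lists the transitions. There is no discrete cost, and the cost rate is the marking of $\s{Pay}$. The initial marking is $\{\s{Rest},\s X,\s Z,\s B^1_1,\dots,\s B^1_k\}$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{llll}
\hline
transition & consumes & produces & interval\\
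\hline
$\s{tick}$ & $\s Z$ & $\s Z'$ & $[1,1]$\\
$\s{late}$ & $\s X$ & nothing & $[1,1]$\\
$\s{next}_j$ & $\s{Rest},\s Z',\s B^1_1,\dots,\s B^1_{j-1},\s B^0_j$ & $\s{Start},\s Z,\s B^0_1,\dots,\s B^0_{j-1},\s B^1_j$ & $[0,0]$\\
$\s{next}_{k+1}$ & $\s{Rest},\s Z',\s B^1_1,\dots,\s B^1_k$ & $\s{Start},\s Z,\s B^0_1,\dots,\s B^0_k$ & $[0,0]$\\
\hline
$\s{idle}$ & $\s{Start}$ & $\s{Idle}$ & $[0,0]$\\
$\s{wait}$ & $\s{Idle}$ & $\s{Gate}$ & $[0,\infty)$\\
$\s{scan}$ & $\s{Start}$ & $\s F_1$ & $[0,0]$\\
$\s{free}^0_j$ & $\s F_j,\s B^0_j$ & $\s F_{j+1},\s B^0_j$ & $[0,a_j]$\\
$\s{free}^1_j$ & $\s F_j,\s B^1_j$ & $\s F_{j+1},\s B^1_j$ & $[0,0]$\\
$\s{cut}$ & $\s F_{k+1}$ & $\s{Gate}$ & $[0,0]$\\
$\s{charge}$ & $\s F_{k+1}$ & $\s{Pay}$ & $[0,0]$\\
$\s{pay}$ & $\s{Pay}$ & $\s{Gate}$ & $[0,\infty)$\\
\hline
$\s{pass}$ & $\s{Gate},\s X$ & $\s{Rest},\s X$ & $[0,0]$\\
$\s{stop}$ & $\s{Gate},\s X$ & $\s{Ext}$ & $[0,0]$\\
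$\s{ext}_j$ & $\s{Ext},\s B^1_j$ & $\s{Rest},\s X,\s B^1_j$ & $[0,a_j]$\\
\hline
\end{tabular}
\caption{The net $\Net_k$. The index $j$ ranges over $1,\dots,k$.}
\label{tab:net}
\end{table}

A single token moves through the $k+7$ \emph{control places} $\s{Start}$, $\s{Idle}$, $\s F_1,\dots,\s F_{k+1}$, $\s{Pay}$, $\s{Gate}$, $\s{Ext}$ and $\s{Rest}$. The net is safe and its costs are non-negative, so (A1)--(A3) hold.

The \emph{address} of a marking is the set $J$ of indices $j$ such that $\s B^1_j$ is marked. We also read it as a binary number whose most significant bit is bit $k$. The transitions $\s{next}_j$ increment this number modulo $2^k$. We write $\s{next}$ and $\s{free}_j$ for whichever variant is enabled.

A \emph{round with address $J$} is a sequence $\s{tick}\ \s{next}\ \alpha\ \beta$ in which $\s{next}$ produces the address $J$. Its \emph{opening} $\alpha$ is one of
\[
\begin{array}{ll}
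\s{idle}\ \s{wait} & \text{(neutral)},\\
\s{scan}\ \s{free}_1\cdots\s{free}_k\ \s{cut} & \text{(cutting)},\\
\s{scan}\ \s{free}_1\cdots\s{free}_k\ \s{charge}\ \s{pay} & \text{(charging)}.
\end{array}
\]
Its \emph{closing} $\beta$ is either $\s{pass}$ (neutral) or, if $J\ne\emptyset$, $\s{stop}\ \s{ext}_{\min J}$ (extending). Rounds never fire $\s{late}$. Its purpose is to limit how much later a round can end than the previous one did, and the price of ending late will serve as a counter.

For a concatenation of rounds $\rho$ starting from the initial marking and for $v\in V$, we define $\kappa_v(\rho)\in\Ninf$ as follows. We set $\kappa_v(\varepsilon)=\infty$, and a round with address $J$ acts in two stages:
\begin{enumerate}
\item if $v\subseteq J$, a cutting opening sets $\kappa_v$ to $\infty$ and a charging opening increments it;
\item then, if $J\subseteq v$, an extending closing sets $\kappa_v$ to $0$.
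\end{enumerate}
In all other cases $\kappa_v$ is unchanged. Let $\s{read}$ be the sequence $\s{tick}\ \s{next}\ \s{idle}\ \s{tick}$.

\begin{lemma}\label{lem:rounds}
For every concatenation of rounds $\rho$ and every $v\in V$, we have $\cost_v(\rho)=0$ and $\cost_v(\rho\ \s{read})=\kappa_v(\rho)$.
\end{lemma}

\begin{proof}
In the $i$-th round, $\s{tick}$ and $\s{next}$ fire at date $i$. This newly enables $\s{tick}$, so the round ends at a date $i+s_i$ with $0\le s_i\le1$. Both closings newly enable $\s{late}$ at that date. The initial state corresponds to $s_0=0$.

Let $i+u_i$ be the date at which the opening ends. Then $\s{pass}$ or $\s{stop}$ fires at the same date, and $0\le u_i\le s_i$. Put $\Sigma=\sum_{j\notin J}v(a_j)$. The remaining constraints of the round are the following.
\begin{itemize}
\item The age of $\s{late}$ reaches $1+u_i-s_{i-1}$, so $u_i\le s_{i-1}$.
\item A neutral opening allows any $u_i$ at no cost. A cutting opening requires $u_i\le\Sigma$ and costs nothing. A charging opening allows any $u_i$, at least cost $\max(0,u_i-\Sigma)$.
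\item A neutral closing requires $s_i=u_i$. An extending closing enables all $\s{ext}_j$ with $j\in J$, so it requires $s_i-u_i\le\min_{j\in J}v(a_j)$.
\end{itemize}

We claim that if $\rho$ has $i$ rounds, the least cost of firing it with $s_i=s$ is $\kappa_v(\rho)\,s$ for all $s\in[0,1]$. Here $\infty\cdot0=0$, and an infinite cost means that there is no such run. The claim holds for $i=0$.

Suppose it holds for $i-1$ rounds with the value $\kappa$. Since $s\mapsto\kappa s$ is non-decreasing, the cheapest way to be allowed $u_i=u$ is to take $s_{i-1}=u$, at cost $\kappa u$. If $\Sigma\ge1$, the opening changes nothing, because $u\le1$. If $\Sigma=0$, that is if $v\subseteq J$, a cutting opening turns the cost into $\infty\cdot u$ and a charging one turns it into $(\kappa+1)u$. Next, $s_i=u_i$ unless the closing is extending and $J\subseteq v$. In that case any $s_i$ can be obtained from $u_i=0$ at cost $0$. This proves the claim.

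Taking $s=0$ gives $\cost_v(\rho)=0$. Finally, $\s{read}$ costs nothing and ends at date $i+2$, when $\s{late}$ has age $2-s_i$. It can therefore be fired exactly when $s_i=1$.
\end{proof}

From now on $k\ge4$ is even. Let $\J$ be the family of subsets of $\{1,\dots,k\}$ with $k/2$ elements, and let
\[
h=\frac12\binom{k}{k/2}=\Theta(2^k/\sqrt k).
\]
No member of $\J$ contains another. Hence a round with address $J\in\J$ leaves $\kappa_v$ unchanged for every $v\in\J\setminus\{J\}$, whatever its opening and closing. By choosing these, we can apply any of the four counter operations to $\kappa_J$.

Lemma~\ref{lem:counters} needs many counters to change at once, while a round changes only one, and the intermediate classes must not be covered either. We therefore keep two copies of the counters. While one copy is being updated, the other shows that the class is new.

\begin{proposition}\label{prop:dfs}
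Let $n=\lfloor(h-1)/2\rfloor$. There is a depth-first order for which Algorithm~\ref{alg:loop} stores at least $2^{2^n}$ classes of $\Net_k$.
\end{proposition}

\begin{proof}
Take $y^0,\dots,y^\ell\in\Ninf^h$ from Lemma~\ref{lem:counters}. Split $\J$ into the family $\J_0$ of sets that omit $k$ and the family $\J_1$ of sets that contain $k$. Each has $h$ members, which we use to index the coordinates of the vectors $y^i$.

For $1\le i\le\ell$, the \emph{sweep} $\sigma_i$ consists of $2^k$ rounds, with addresses $0,1,\dots,2^k-1$. Rounds with an address outside $\J$ have a neutral opening and a neutral closing. The round with address $J\in\J$ applies to $\kappa_J$ the operation that leads from $y^{i-1}$ to $y^i$ in coordinate $J$. Thus, after $i$ sweeps, both $(\kappa_v)_{v\in\J_0}$ and $(\kappa_v)_{v\in\J_1}$ are equal to $y^i$. By Lemma~\ref{lem:rounds}, $\sigma=\sigma_1\cdots\sigma_\ell$ is feasible.

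We show that no proper prefix $\rho$ of $\sigma$ covers a longer proper prefix $\rho'$. Suppose that it does, so that $m_\rho=m_{\rho'}$. Call \emph{current} the round and the sweep to which the transition following a prefix belongs. The marking determines the address of the current round: it is the marking's own address, incremented if $\s{Rest}$ is marked. Also, no two transitions of one round fire from the same marking. So the current sweeps of $\rho$ and $\rho'$ have indices $i<i'$, and their current rounds have the same address $J$.

Let $\gamma$ be the remainder of the current round of $\rho'$. Since the markings agree, $\gamma$ also completes the current round of $\rho$ into a round with address $J$, possibly with a different opening or closing. If $J\notin\J$, that round is entirely neutral. In all cases it does not change $\kappa_v$ for $v\in\J\setminus\{J\}$. Lemmas~\ref{lem:cover}(2) and~\ref{lem:rounds} give, for all $v\in V$,
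\[
\kappa_v(\rho\gamma)=\cost_v(\rho\gamma\ \s{read})\le\cost_v(\rho'\gamma\ \s{read})=\kappa_v(\rho'\gamma).
\]
If $k\notin J$, the current sweeps have not yet reached any address in $\J_1$, and these inequalities for $v\in\J_1$ say that $y^{i-1}\le y^{i'-1}$. If $k\in J$, the current sweeps have passed all addresses in $\J_0$, and the inequalities for $v\in\J_0$ say that $y^i\le y^{i'}$. Both contradict badness.

Now pick the proper prefixes of $\sigma$ one after another. When one of them is picked, $\Passed$ contains only its own proper prefixes, so it is stored. The next prefix is then a longest waiting sequence. This is the beginning of a depth-first order, and it stores $|\sigma|\ge\ell$ classes.
\end{proof}

Every prefix used in this proof can be fired at cost $0$. The same behaviour is thus possible for an order that always picks a class of least cost.

\subsection{A lower bound for every order}

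The net $\Net'_k$ keeps the parameters, the cost function, the address places and the transition $\s{tick}$ of $\Net_k$. Its initial marking is $\{\s{Start},\s Z,\s B^0_1,\dots,\s B^0_k\}$. It has places $\s F^b_j$ for $b\in\{0,1\}$ and $1\le j\le k$, and we write $\s F^b_{k+1}$ for $\s{Pay}$. Its other transitions are:
\begin{itemize}
\item $\s{side}_b$, for $b\in\{0,1\}$, from $\s{Start}$ to $\s F^b_1$, with interval $[0,0]$;
\item for all $j,b,b'$, a transition from $\s F^b_j,\s B^{b'}_j$ to $\s F^b_{j+1},\s B^{b'}_j$, with interval $[0,a_j]$ if $b'=b$ and $[0,0]$ otherwise;
\item the transitions $\s{next}_1,\dots,\s{next}_{k+1}$, which now consume $\s{Pay}$ instead of $\s{Rest}$. The transition $\s{next}_{k+1}$ produces only a token in a new place $\s{End}$.
\end{itemize}
This net is also safe and satisfies (A1)--(A3).

\begin{proposition}\label{prop:all}
For every order, Algorithm~\ref{alg:loop} stores at least $3^h$ classes of $\Net'_k$.
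\end{proposition}

\begin{proof}
A sequence that marks $\s{End}$ splits into $2^k$ passes, one for each address $J$, each ending with $\s{next}$. The \emph{target} $U$ of the pass is $J$ if it fires $\s{side}_0$, and the complement $\bar J$ if it fires $\s{side}_1$.

A pass lasts at least one time unit, because it contains a firing of $\s{tick}$. It spends at most $\sum_{j\notin U}v(a_j)$ time units outside $\s{Pay}$. So it costs at least $1$ if $v\subseteq U$. If $\s{tick}$ fires just before $\s{next}$, the least cost of the pass is exactly $1$ when $v\subseteq U$ and $0$ otherwise, independently of the other passes.

For a sequence $\sigma$ that marks $\s{End}$, let $c(\sigma)=(\cost_v(\sigma))_{v\in\J}$. Each of the $2h$ passes with an address in $\J$ has its target in $\J$. The entries of $c(\sigma)$ therefore sum to at least $2h$.

Consider now the sequences that fire $\s{tick}$ just before $\s{next}$ in every pass, and that choose the target with fewer than $k/2$ elements whenever $J\notin\J$. Passes of the latter kind cost nothing for $v\in\J$. For each of the $h$ pairs $\{J,\bar J\}\subseteq\J$, the two corresponding passes can give these two valuations the costs $(2,0)$, $(1,1)$ or $(0,2)$. We obtain $3^h$ feasible sequences whose vectors $c(\sigma)$ are distinct and have sum $2h$.

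By Lemma~\ref{lem:inv}, each of them is covered by a stored sequence $\sigma'$, which also marks $\s{End}$. Lemma~\ref{lem:cover} gives $c(\sigma')\le c(\sigma)$, and comparing sums gives $c(\sigma')=c(\sigma)$. These $3^h$ stored sequences are thus distinct.
\end{proof}

\section{Upper bounds}\label{sec:upper}

\subsection{Bad min-plus sequences}

\begin{definition}
Let $\mu,d,W\ge1$. A \emph{$(\mu,d,W)$-sequence} is a finite sequence of pairs $(m_i,x_i)$ such that:
\begin{itemize}
\item the labels $m_i$ come from a set of size $\mu$;
\item each $x_i\in\Ninf^d$ has a finite entry;
\item for each finite entry $x_{i+1}(q)$ there is a coordinate $p$ with $x_i(p)\le x_{i+1}(q)\le x_i(p)+W$.
\end{itemize}
It is \emph{bad} if there are no $i<j$ with $m_i=m_j$ and $x_i\le x_j$.
\end{definition}

The third condition holds whenever $x_{i+1}$ is the min-plus product of $x_i$ with a matrix whose entries are in $\{0,\dots,W,\infty\}$. Nothing is assumed about the size of the entries of $x_0$.

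\begin{proposition}\label{prop:minplus}
A bad $(\mu,d,W)$-sequence has at most $A^{2^{d-1}}$ terms, where $A=5W\mu d^{2d}$.
\end{proposition}

\begin{proof}
Call $q$ \emph{alive} at time $t$ if $x_t(q)$ is finite. For each $q$ alive at a time $t\ge1$, fix a coordinate $p$ as in the third condition, and call it the parent of $q$. Iterating gives $q$ an \emph{ancestor} at every earlier time. Over $j$ steps, the value exceeds that of the ancestor by an amount between $0$ and $Wj$.

The \emph{rank} of an interval $[i,j]$ of times is the number of distinct ancestors at time $i$ of the coordinates alive at time $j$. It lies between $1$ and $d$. Let $L_r$ be the largest number of times in an interval of rank at least $r$, or $0$ if there is no such interval. Then $0=L_{d+1}\le L_d\le\dots\le L_1$, and $L_1$ is the number of terms. Note that an interval $[t-L_{s+1},t]$ contains more than $L_{s+1}$ times, and so has rank at most $s$. Put
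\[
\Pi_r=\prod_{s=r+1}^{d}(2WL_s+1).
\]
We will show that, for $1\le r\le d$,
\begin{equation}\label{eq:rec}
L_r\le L_{r+1}+\mu d^{2d}\,\Pi_r .
\end{equation}

\emph{Lineages.} Let $[i,j]$ have rank at least $r$. Choose $r$ coordinates alive at time $j$ that have distinct ancestors at time $i$. For $t\in[i,j]$, let $\lambda_1(t),\dots,\lambda_r(t)$ be their ancestors at time $t$. These are distinct for every $t$, and each value $x_t(\lambda_a(t))$ is non-decreasing in $t$.

\emph{Types.} Fix $t$ with $i+L_{r+1}\le t\le j$, and let $n$ be the number of coordinates alive at time $t$. We list them as $q_1,\dots,q_n$, setting $q_a=\lambda_a(t)$ for $a\le r$ and choosing $q_n,q_{n-1},\dots,q_{r+1}$ in this order.

Let $r\le s<n$ and suppose that $q_n,\dots,q_{s+2}$ have been chosen. There remain $s+1$ coordinates, including $q_1,\dots,q_r$. The interval $[t-L_{s+1},t]$ is contained in $[i,j]$ and has rank at most $s$. So two of the remaining coordinates have the same ancestor at time $t-L_{s+1}$. They are not both among $q_1,\dots,q_r$, whose ancestors are distinct throughout $[i,t]$. Let $q_{s+1}$ be one that is not, and call the other its \emph{partner}. The partner will be one of $q_1,\dots,q_s$. Because of the common ancestor, the values of $q_{s+1}$ and of its partner differ by at most $WL_{s+1}$.

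The \emph{type} of $t$ consists of the label $m_t$, the list $q_1,\dots,q_n$ and, for each of $q_{r+1},\dots,q_n$, its partner and the signed difference between the two values. There are at most $d^d$ lists, at most $d^d$ choices of partners for each list, and at most $\Pi_r$ choices of differences. Hence there are at most $\mu d^{2d}\Pi_r$ types.

\emph{Types do not repeat.} Suppose that $t<t'$ have the same type. They have the same label and the same alive coordinates. For $a\le r$ we have $q_a=\lambda_a(t)=\lambda_a(t')$, so $x_t(q_a)\le x_{t'}(q_a)$. Every later coordinate in the list differs from an earlier one by the same amount at both times, so the inequality extends along the list. Thus $x_t\le x_{t'}$, which contradicts badness. All but at most $L_{r+1}$ times of $[i,j]$ have a type, and~\eqref{eq:rec} follows.

\emph{Solving the recurrence.} Since $L_{r+1}\le\Pi_r$, inequality~\eqref{eq:rec} gives $L_r\le2\mu d^{2d}\Pi_r$, and therefore $2WL_r+1\le A\Pi_r$. For $r\ge2$ we get
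\[
A\Pi_{r-1}=A\Pi_r(2WL_r+1)\le(A\Pi_r)^2.
\]
As $\Pi_d=1$, it follows that $L_1\le A\Pi_1\le A^{2^{d-1}}$.
\end{proof}

The double exponential cannot be avoided. Adding a coordinate equal to $0$ to the sequence of Lemma~\ref{lem:counters} gives a bad $(1,2n+2,1)$-sequence with more than $2^{2^n}$ terms.

\subsection{Counting stored classes}

We first remove negative weights by the usual change of potential. By (A3), $G$ has no negative cycle. Let $\pi(q)$ be the least weight of a path from an initial state to $q$. It is attained by a path with fewer than $S$ edges, so $|\pi(q)|\le W(S-1)$, and it is $0$ on initial states. Give an edge of weight $w$ from $q$ to $q'$ the \emph{reduced weight} $w+\pi(q)-\pi(q')$. This lies between $0$ and $W'=2WS$.

Let $g_\sigma=f_\sigma-\pi$. Then $g_\sigma(q)$ is the least reduced weight of a path labelled $\sigma$ from an initial state to $q$, and its finite values lie in $\{0,\dots,W'|\sigma|\}$. By numbering the discrete states of each marking, we view $g_\sigma$ as a vector in $\Ninf^d$. Lemma~\ref{lem:cover}(1) now reads:
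\begin{equation}\label{eq:cover}
\text{if $m_{\sigma'}=m_\sigma$ and $g_{\sigma'}\le g_\sigma$, then $\sigma'$ covers $\sigma$.}
\end{equation}

\begin{proposition}\label{prop:upper}
Under (A1)--(A3), Algorithm~\ref{alg:loop} stores:
\begin{enumerate}
\item at most $\big(10W\mu^2d^{2d+1}\big)^{d\,2^d}$ classes, for every order;
\item at most $\big(4W\mu^3d^{d+1}\big)^{d}$ classes, for every breadth-first order.
\end{enumerate}
\end{proposition}

\begin{proof}
By~\eqref{eq:cover}, distinct stored sequences have distinct pairs $(m_\sigma,g_\sigma)$. If all stored sequences have length less than $L$, their number is therefore at most
\begin{equation}\label{eq:count}
\mu(W'L+1)^d\le(2W'\mu L)^d .
\end{equation}
It remains to find $L$ in each case.

1. Let $\sigma$ be stored. Its prefixes were stored in order of increasing length, so none of them covers a longer one. By~\eqref{eq:cover}, the pairs $(m_\rho,g_\rho)$, for $\rho$ ranging over these prefixes, form a bad $(\mu,d,W')$-sequence. By Proposition~\ref{prop:minplus} we can take $L=A^{2^{d-1}}$, where $A=5W'\mu d^{2d}\le10W\mu^2d^{2d+1}$. Since $2W'\mu\le L$, the bound~\eqref{eq:count} is at most $L^{2d}=A^{d2^d}$.

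2. Let $\sigma$ be feasible with $|\sigma|\ge\mu d^d$. For each of the at most $d$ states $q$ with $g_\sigma(q)<\infty$, choose an optimal path labelled $\sigma$ that ends in $q$. At each position $0,\dots,|\sigma|$, these paths are in states with a common marking. So the tuple of their states takes at most $\mu d^d$ values, and it is the same at two different positions.

Delete the part between these positions from $\sigma$ and from all the paths. Reduced weights are non-negative, so we obtain a shorter feasible sequence $\sigma'$ with $m_{\sigma'}=m_\sigma$ and $g_{\sigma'}\le g_\sigma$. It covers $\sigma$ by~\eqref{eq:cover}. If $\sigma$ is ever picked, then by Lemma~\ref{lem:inv} a stored sequence covers $\sigma'$, and hence covers $\sigma$. So we can take $L=\mu d^d$, and we conclude from~\eqref{eq:count} and $W'\le2W\mu d$.
\end{proof}

The nets $\Net_k$ and $\Net'_k$ have size polynomial in $k$. Combining Propositions~\ref{prop:dfs}, \ref{prop:all} and~\ref{prop:upper} gives our main result.

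\begin{corollary}
Consider safe nets with affine cost rates that satisfy (A1)--(A3) and have size $\|\Net\|\le n$. The largest number of classes stored by Algorithm~\ref{alg:loop} on such nets is
\[
2^{2^{2^{n^{\Theta(1)}}}}\ \text{ over all orders, and already over depth-first orders},
\]
and
\[
2^{2^{n^{\Theta(1)}}}\ \text{ over breadth-first orders}.
\]
The second expression remains valid if the best order is chosen for each net.
\end{corollary}

\section{Covering point by point}\label{sec:pointwise}

Proposition~\ref{prop:all} holds because one stored class must do at least as well as the new class for all valuations at once. Testing against the union of the stored sets is a familiar alternative for zones, and here it removes an exponential. We replace the test in line~\ref{line:test} by the following one:
\begin{center}
\emph{some integer point of $D_\sigma$ is matched by no sequence of} $\Passed$.
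\end{center}
This asks for an integer point of $D_\sigma$ outside finitely many polyhedra. It is an existential Presburger question, so it is decidable, although harder than a polyhedral inclusion.

\begin{proposition}\label{prop:pointwise}
Under (A1)--(A3), with this test and a breadth-first order, the exploration stops after storing at most $2WS^3$ classes. At that point, for every feasible $\sigma$ and every $v\in V$ with $\cost_v(\sigma)<\infty$, some stored $\sigma'$ satisfies $m_{\sigma'}=m_\sigma$ and $\cost_v(\sigma')\le\cost_v(\sigma)$.
\end{proposition}

\begin{proof}
We first establish an analogue of Lemma~\ref{lem:inv}. Consider a moment when a sequence of length $n$ is picked, or the end of the loop, in which case we let $n=\infty$. We claim that if $|\sigma|<n$, every integer point of $D_\sigma$ is matched by a stored sequence of length at most $|\sigma|$. This is clear for the empty sequence.

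Let $(\theta,c,v)$ be an integer point of $D_{\sigma t}$, with $|\sigma t|<n$. By Lemma~\ref{lem:int}(2), some run with integer delays fires $\sigma t$ at cost at most $c$ and ends in a state that allows $\theta$. Let $\delta$ be its last delay and $c^-$ its cost before the last step. Put $\theta^-_t=\delta$, and $\theta^-_{t'}=\theta_{t'}+\delta$ for persistent $t'$. For every other transition enabled before that step, choose an allowed integer value that is at least $\delta$. Then $(\theta^-,c^-,v)$ is an integer point of $D_\sigma$.

By induction this point is matched by a stored $\sigma'$ with $|\sigma'|\le|\sigma|$. By the successor rule, $\sigma't$ matches $(\theta,c,v)$. The sequence $\sigma't$ has already been picked. If it was stored, we are done. Otherwise, the cheapest point of $D_{\sigma't}$ with coordinates $\theta$ and $v$, which is an integer point by Lemma~\ref{lem:int}(2), was matched by a sequence stored earlier. That sequence also matches $(\theta,c,v)$, and the claim is proved.

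Now let $(\theta,c,v)$ be an integer point of any $D_\sigma$. By Lemma~\ref{lem:int}(2), there is a discrete state $q$ with valuation $v$ that allows $\theta$ and satisfies $c\ge f_\sigma(q)\ge\pi(q)$. The label of a simple path of weight $\pi(q)$ to $q$ has length less than $S$, and its class contains the integer point $(\theta,\pi(q),v)$. By the claim, no sequence of length at least $S$ is ever stored.

If $\sigma$ is stored, apply the previous paragraph to one of its unmatched points. The resulting state $q$ satisfies $g_\sigma(q)<g_{\sigma'}(q)$ for all sequences $\sigma'$ stored earlier, since otherwise $\sigma'$ would match the point. Here $g_{\sigma'}(q)=\infty$ if the marking of $q$ is not $m_{\sigma'}$. As $g_\sigma(q)\in\{0,\dots,W'(S-1)\}$, each $q$ plays this role at most $W'S$ times. So at most $W'S^2=2WS^3$ sequences are stored.

Finally, $\cost_v(\sigma)$ is attained at an integer point of $D_\sigma$, so the last assertion is the claim with $n=\infty$.
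\end{proof}

With line~\ref{line:result} unchanged, the two synthesis algorithms therefore still return the same optimal cost and the same integer valuations. For safe nets with affine rates, they now store $2^{\mathrm{poly}(\|\Net\|)}$ classes.

\section{Case study}\label{sec:case}

The lower bounds are already large for small nets. The figures below are calculated from the propositions and do not come from experiments.

The net $\Net_8$ has $34$ places, $43$ transitions and $256$ valuations. Here $h=35$ and $n=17$, so some depth-first order stores at least $2^{131072}$ classes. On $\Net'_8$, every order stores at least $3^{35}>5\cdot10^{16}$ classes.

For comparison, we count the discrete states of $\Net_k$. A marking is determined by the control place, the address, the choice between $\s Z$ and $\s Z'$, and the presence of a token in $\s X$. So $\mu\le(k+7)2^{k+2}$. All enabled transitions other than $\s{tick}$ and $\s{late}$ have the same age, and $K=1$, so $d\le2^{k+3}$. For $k=8$, enumeration thus solves $256$ shortest-path problems with at most $122\,880$ vertices each.

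This count also shows how close our bounds are on this family. If $N_k$ is the largest number of classes of $\Net_k$ stored by any order, then $\log\log N_k$ lies between $\Omega(2^k/\sqrt k)$ and $O(2^k)$.

\section{Conclusion}

Under the assumptions of~\cite{LRS21}, the exploration has an elementary bound although its termination proof rests on a well-quasi-order. For safe nets with affine rates, its worst case is triply exponential when the order is unrestricted and doubly exponential when it is breadth-first. No order avoids the double exponential, but breadth-first search with pointwise covering stores only exponentially many classes.

Our triply exponential example has one counter for each of exponentially many extreme points of the parameter domain. We do not know whether the same growth occurs with a fixed number of parameters, or with none. It would also be interesting to know whether it occurs for a depth-first search that tries transitions in a fixed order.

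\end{document}
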